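# Weighted Clustering via Hedonic Games: The Hardness of the Last Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is locally popular if no relocation of a single agent wins a majority vote. Csáji, Gundert, Rothe, and Schlotter find such clusterings in polynomial time in three classes of symmetric games with friends, enemies, and neutrals. We study arbitrary symmetric integer weights, encoded in binary. Locally popular partitions still exist, and a partition that no relocation beats by more than one vote is easy to find. However, finding a locally popular or a locally stable partition is PLS-complete, even if all agents but one have bounded degree. We also construct $n$-agent games with an initial partition from which every run of the heuristics LocPop and LocStab takes $2^{\Omega(n)}$ steps.

The construction further yields a dichotomy for symmetric games in which the welcoming and the abandoned coalition vote separately, with fixed thresholds $T_{\rm in}$ and $T_{\rm out}$. Finding a stable partition is PLS-complete if $[T_{\rm in},1-T_{\rm out}]$ contains one of the numbers $1,\frac12,\frac13,\dots$, and takes polynomial time otherwise. This settles the vote-out problem left open by Gairing and Savani.

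## 1 Introduction

Clustering can be viewed as coalition formation: data points are agents, similar points are friends, and dissimilar points are enemies. Csáji et al. [3] turn this view into algorithms. Their heuristic LocPop relocates one agent whenever more agents gain than lose, and their heuristic LocStab also requires that the relocated agent gains. For symmetric friend-appreciating, enemy-averse, and balanced preferences, the heuristics stop after $\mathcal O(n\Delta^2)$ and $\mathcal O(n\Delta)$ steps, respectively. Here $n$ is the number of agents and $\Delta$ the maximum degree.

To apply these results, one must round every similarity to "friend," "enemy," or "neutral," and the experiments in [3] are sensitive to how this is done. It is natural to ask whether the rounding can be skipped. At first sight it can. A relocation changes the utility of any other agent by a single weight, so that agent's vote depends only on a sign. The magnitudes affect just one vote, that of the relocated agent. We show that this one vote makes the problem as hard as any polynomial local search problem.

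**Related work.** Symmetric additively separable hedonic games always have Nash stable partitions [1], and the search for one belongs to the class PLS [7]. The work closest to ours is by Gairing and Savani [5]. They require a deviation to be approved by a $T_{\rm in}$ fraction of the affected agents in the welcoming coalition and a $T_{\rm out}$ fraction of those in the abandoned one. They prove PLS-completeness for $T_{\rm out}=0$. They give polynomial algorithms if $T_{\rm out}=1$, if $T_{\rm in}=1$ and $T_{\rm out}>0$, and if both thresholds are at least $\frac12$ with sum above $1$. They leave open the vote-out problem, where $T_{\rm in}=0<T_{\rm out}<1$, proving hardness only when the number of coalitions is capped.

Brandt et al. [2] study existence and convergence under majority consent. In their terminology, local stability is joint-majority stability, the thresholds $(\frac12,\frac12)$ give separate-majority stability, and $(0,\frac12)$ gives majority-out stability.

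Our reduction starts from local Max-Cut [4, 9]. Its anchors play the role of the supernodes in [5], although they are kept apart by a different mechanism. We encode cuts as independent sets in the standard way and modify these sets by moves resembling token sliding [6]. Manthey et al. [8] overcome a related obstacle, a balance constraint that forbids many flips.

**Our contribution.** We prove that the running-time guarantees of [3] do not extend to weighted similarities, and we classify all threshold pairs in the model of [5]; see Table 1. The boundary is not the line $T_{\rm in}+T_{\rm out}=1$. For instance, $(\frac12,\frac12)$ and $(\frac13,\frac23)$ are hard, whereas $(0.4,0.55)$ and $(0.51,0.01)$ are easy.

Table 1: Results for symmetric games with integer weights encoded in binary.

| Task | Result |
|---|---|
| Find a partition that no switch beats by two or more votes | polynomial (Prop. 1) |
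| Find a locally popular or a locally stable partition | PLS-complete (Thm. 4) |
| Run LocPop or LocStab from a worst-case initial partition | $2^{\Omega(n)}$ steps in every run (Thm. 6) |
| Separate votes, no unit fraction in $[T_{\rm in},1-T_{\rm out}]$ | polynomial (Thm. 2) |
| Separate votes, some unit fraction in $[T_{\rm in},1-T_{\rm out}]$ | PLS-complete (Thm. 5) |

## 2 Preliminaries

A *game* consists of a set $N$ of $n$ agents and integer weights $w(i,j)=w(j,i)$ for distinct agents. Two agents are *friends* if their weight is positive and *enemies* if it is negative. The *degree* of an agent is its total number of friends and enemies, and $\Delta$ is the maximum degree. For $C\subseteq N$, let $f^i_C$ and $e^i_C$ count the friends and enemies of $i$ in $C$. The *utility* and the *balance* of $i$ in $C$ are
$$u_i(C)=\sum_{j\in C\setminus\{i\}}w(i,j)\qquad\text{and}\qquad \mathrm{bal}_i(C)=f^i_C-e^i_C .$$

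Let $\pi$ be a partition of $N$ and $\pi(i)$ the coalition containing $i$. A *switch* $i\to C$ moves $i$ to a coalition $C\in\pi\cup\{\emptyset\}$ other than $\pi(i)$. It is a *Nash deviation* if $u_i(C)>u_i(\pi(i))$. Each agent votes $+1$, $-1$, or $0$ according to the change in its utility. By symmetry, the vote totals without and with $i$ are
$$\Lambda_{-i}=\mathrm{bal}_i(C)-\mathrm{bal}_i(\pi(i)),\qquad \Lambda=\Lambda_{-i}+\operatorname{sgn}\bigl(u_i(C)-u_i(\pi(i))\bigr).\tag{1}$$

**Definition 1** ([3]). A switch *locally dominates* $\pi$ if $\Lambda>0$, and *locally blocks* $\pi$ if it is, in addition, a Nash deviation. A partition without locally dominating switches is *locally popular*. One without locally blocking switches is *locally stable*.

**Definition 2** ([5]). Fix rationals $T_{\rm in},T_{\rm out}\in[0,1]$. Agent $i$ *may enter* $C$ if $f^i_C\ge T_{\rm in}(f^i_C+e^i_C)$, and *may leave* $S=\pi(i)$ if $e^i_S\ge T_{\rm out}(f^i_S+e^i_S)$. A Nash deviation satisfying both conditions is *approved*. A partition without approved deviations is $(T_{\rm in},T_{\rm out})$-*stable*.

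A *unit fraction* is a number $1/k$ with $k$ a positive integer. We abbreviate $(\frac1k,1-\frac1k)$-stable to *$k$-stable*. For these thresholds the two conditions read
$$e^i_C\le (k-1)f^i_C\qquad\text{and}\qquad e^i_{S}\ge (k-1)f^i_{S}.$$
For $k=2$ they imply $\Lambda_{-i}\ge0$, so
$$\text{locally popular}\ \Rightarrow\ \text{locally stable}\ \Rightarrow\ \text{2-stable}.\tag{2}$$

**Problem definitions.** Given a game, the search problems LOCAL-POPULARITY, LOCAL-STABILITY, and VOTE$(T_{\rm in},T_{\rm out})$ ask for a partition with the respective property. The number of coalitions is unrestricted.

A *cut* of an edge-weighted graph $(V,E)$ is a map $\sigma:V\to\{0,1\}$. Its value is the total weight of the edges whose endpoints it separates. It is *locally optimal* if flipping a single vertex cannot increase the value. We use three known results.

- **(F1)** Finding a locally optimal cut in a graph of maximum degree five is PLS-complete [4].
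- **(F2)** For every $\ell$, there is a graph with $\mathcal O(\ell)$ vertices, maximum degree four, and integer weights of $\mathcal O(\ell)$ bits that has a cut from which every sequence of improving flips to a local optimum has length $\Omega(3^\ell)$ [9, Theorem 2.1].
- **(F3)** Finding a $1$-stable, that is, individually stable, partition is PLS-complete [5, Theorem 3].

## 3 Local heuristics

Both heuristics of [3] start from a given partition. LocPop performs locally dominating switches until none is left, and LocStab does the same with locally blocking switches.

### 3.1 One joint vote

The potential function of [3] still controls every step that is not decided by the switching agent.

**Proposition 1.** *LocPop and LocStab terminate in every game, and all three search problems are in PLS. A partition in which every switch has $\Lambda\le1$ can be reached from any partition by at most $n\Delta/2$ switches, in polynomial time.*

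*Proof.* Let $\Phi(\pi)$ be the number of friendships minus the number of enmities within coalitions, and let $U(\pi)$ be the total weight within coalitions. A switch of $i$ changes $\Phi$ by $\Lambda_{-i}$ and changes $U$ by the utility gain of $i$. Hence approved deviations increase $U$.

By (1), a locally dominating switch either increases $\Phi$, or preserves $\Phi$ and increases $U$. It thus increases $(1+\sum_{\{i,j\}}|w(i,j)|)\,\Phi+U$. This proves termination and membership in PLS.

Finally, a switch with $\Lambda\ge2$ has $\Lambda_{-i}\ge1$, and $\Phi$ ranges over an interval of length at most $n\Delta/2$. So it suffices to perform such switches while they exist. □

The proof also gives polynomial bounds for polynomially bounded weights, so our lower bounds must use large weights.

### 3.2 Two separate votes

For separate votes, we choose the initial partition carefully.

**MatchStab:**
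1. Compute a maximum matching of the friendship graph. Start with the matched pairs as coalitions and all other agents alone.
2. While an approved deviation $i\to C$ exists, perform it if $i$ has a friend in $C$, and perform $i\to\emptyset$ otherwise.

In the latter case $u_i(C)\le0$, so $i\to\emptyset$ is an approved deviation too.

**Theorem 2.** *If $[T_{\rm in},1-T_{\rm out}]$ contains no unit fraction (in particular, if it is empty), then MatchStab finds a $(T_{\rm in},T_{\rm out})$-stable partition after $\mathcal O(n^2)$ switches.*

*Proof.* Since $1$ is not in the interval, $T_{\rm out}>0$. Let $\nu$ be the size of the matching. Call a coalition of size at least two a *star* if some member, a *center*, is a friend of all the others. We show by induction that the partition always consists of $\nu$ stars and some singletons. Consider a performed switch $i\to C$.

**Leaving a star.** Suppose that $\pi(i)$ is a star with center $c$. Agent $i$ has a friend there, so by $T_{\rm out}>0$ it also has an enemy $j$ there. Hence $c\notin\{i,j\}$, and $\pi(i)\setminus\{i\}$ is still a star. If $i$ had a friend $i'\ne c$ in $\pi(i)$, then $\{i,i'\}$, $\{c,j\}$, and one friendship from every other star would form a matching of size $\nu+1$. Thus $i$ leaves exactly one friend. The number $a$ of enemies it leaves therefore satisfies $\frac1{a+1}\le1-T_{\rm out}$.

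**Entering a coalition.** Suppose that $C\neq\emptyset$, so $i$ has a friend in $C$. There are $\nu$ stars even without $i$, so $C$ is not a singleton, by the maximality of $\nu$. If $|C|=2$, then a friend of $i$ is a center of $C\cup\{i\}$. If $|C|\ge3$ and $c$ is a center of $C$, then $c$ is the only friend of $i$ in $C$, since otherwise $C\cup\{i\}$ would contain two disjoint friendships. In both cases $C\cup\{i\}$ is a star, completing the induction. Moreover, $i$ has no enemy or exactly one friend in $C$. So the number $b$ of its enemies in $C$ satisfies $T_{\rm in}\le\frac1{b+1}$.

**Total number of steps.** Let $\lambda$ be the largest integer in $\{0,\dots,n\}$ with $T_{\rm in}\le\frac1{\lambda+1}$. Then $b\le\lambda$. Also $a\ge\lambda+1$, as otherwise $\frac1{a+1}$ would lie in the interval. Hence both leaving a star and entering one increase
$$(2\lambda+1)\cdot\#\{\text{agents in stars}\}-2\cdot\#\{\text{enmities within coalitions}\}$$
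by at least one. Every switch does at least one of the two, and this quantity has absolute value $\mathcal O(n^2)$. □

## 4 Hardness results for joint and separate votes

Fix $k\ge2$. Let $G=(V,E)$ be a simple graph of maximum degree at most five, without isolated vertices, and with integer edge weights $c(e)$ of either sign. We construct a game $I_k(G)$. Statements marked with ($\star$) are proved in Appendix A.

The members of one large coalition will describe a cut, with one agent per edge. An agent will be able to enter only if it meets at most one rival, and to leave only if it has a rival. A flip must therefore be carried out by replacing one agent at a time, and each move must be profitable even on edges where the flip loses weight. Small gadgets, called latches, transfer the necessary profit between edges.

The agents are *anchors*, *mobile agents*, and *satellites*. Each anchor $r$ has a set $A(r)$ of mobile friends. For $x\in A(r)$ we specify a *reward* $\rho(x,r)>0$ and set
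$$w(x,r)=\rho(x,r)+k-2 .$$
Some pairs are declared *forbidden* and get weight $-B$, where $B$ is one more than the sum of the absolute values of all other weights. Pairs that are never mentioned have weight $0$.

**Cells and scripts.** For each edge $e$ and each assignment $\alpha:e\to\{0,1\}$, create a *state agent* $(e,\alpha)$ and put it in the *cell* of $e$. A cut $\sigma$ is represented by $X_\sigma=\{(e,\sigma|_e):e\in E\}$.

A *rule* is a pair $t=(v,\beta)$, where $\beta$ assigns $0$ or $1$ to $v$ and to each of its neighbors so that flipping $v$ strictly increases the cut value. Let $v_1,\dots,v_d$ be the neighbors of $v$, and let $\delta_i$ be the contribution of the edge $vv_i$ to this increase. Order the neighbors so that $\delta_1\le\dots\le\delta_d$. Then every nonempty suffix sum is a positive integer. Put
$$W_i=\sum_{j>i}(100\,\delta_j-10)\qquad(0\le i\le d).$$
Thus $W_d=0$, and $W_i>0$ for $i<d$.

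**Definition 3.** Given a rule $t=(v,\beta)$, let $a_i$ and $b_i$ be the state agents describing $vv_i$ before and after the flip. Add two new *rule agents* $p_i,q_i$ of $t$ to the cell of $vv_i$. The $4d$ agents $a_i,p_i,q_i,b_i$ form the *cast* of $t$. The *script* of $t$ starts with $F_0=\{a_1,\dots,a_d\}$ and has three rounds:

1. For $i=1,\dots,d$, replace $a_i$ by $p_i$.
2. For $i=1,\dots,d$, replace $p_i$ by $q_i$.
3. For $i=1,\dots,d$, replace $q_i$ by $b_i$.

A *replacement* of $x$ by $x'$ takes two steps: first $x'$ is added, and then $x$ is removed. The resulting sets $F_0,F_1,\dots,F_{6d}=\{b_1,\dots,b_d\}$ are the *frames* of $t$.

State agents and rule agents are called *main agents*. They are mobile.

**Definition 4.** Two distinct main agents *clash*, and form a forbidden pair, in exactly the following cases:

- **(C1)** Both are state agents, and they disagree on a common vertex.
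- **(C2)** Both are in the cast of a rule $t$, at least one is a rule agent, and no frame of $t$ contains both.
- **(C3)** One is a rule agent of $(v,\beta)$, the other is a state agent $(e,\alpha)$ outside its cast, and either $v\in e$ or $\alpha$ disagrees with $\beta$.
- **(C4)** They are rule agents of distinct rules $(v,\beta)$ and $(v',\beta')$ with $\operatorname{dist}_G(v,v')\le2$.

**Latches.** For each rule and each $1\le i<d$, add the following gadget with $p=p_{i+1}$, $q=q_i$, and $W=W_i$.

**Definition 5.** A *latch* on $(p,q)$ has two new anchors $s_p,s_q$ and two new mobile agents $y,z$, its *relays*. We set $A(s_p)=\{p,y,z\}$ and $A(s_q)=\{q,y,z\}$, with the following rewards and weights.

| | $p$ | $q$ | $y$ | $z$ |
|---|---|---|---|---|
| reward at $s_p$ | $2W+6$ | | $2W+6$ | $W+4$ |
| reward at $s_q$ | | $W+2$ | $W+4$ | $W+4$ |
| weight to $y$ | $-(2W+5)$ | $-1$ | | $-(W+2)$ |
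| weight to $z$ | $-(W+1)$ | $-(W+1)$ | $-(W+2)$ | |

Each main agent belongs to at most one latch. The *unlatched* ones are the state agents and the agents $p_1,q_d$ of each rule. Put $\mathrm{in}(x)=\mathrm{out}(x)=0$ for unlatched $x$, and
$$\mathrm{in}(p_i)=W_{i-1}+5,\quad \mathrm{out}(p_i)=1\quad(i>1),$$
$$\mathrm{in}(q_i)=1,\quad \mathrm{out}(q_i)=W_i+1\quad(i<d).$$
When a script calls on $x$, these numbers will bound the utility that $x$ gives up by entering the large coalition and the utility it obtains after leaving.

**The hub.** One more anchor, the *hub* $r^*$, has all main agents as its mobile friends. Write $h(x)=\rho(x,r^*)$. For a state agent $x=(e,\alpha)$, let $h(x)=M+100\,c(e)$ if $\alpha$ separates the endpoints of $e$, and $h(x)=M$ otherwise. For rule agents, let
$$h(p_i)=h(a_i)+\mathrm{in}(p_i)+2,\qquad h(q_i)=h(p_i)+\mathrm{in}(q_i)-\mathrm{out}(p_i)+2 .$$
Here $M$ is the least integer such that $h(x)\ge \mathrm{in}(x)+\mathrm{out}(x)+2$ for all main agents $x$.

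Every replacement of $x$ by $x'$ satisfies
$$h(x')\ge h(x)+\mathrm{in}(x')-\mathrm{out}(x)+2.$$
In the first two rounds this holds by definition. For the third round, note that $\mathrm{in}(p_i)-\mathrm{out}(p_i)\le W_{i-1}+4$ and $\mathrm{in}(q_i)-\mathrm{out}(q_i)=-W_i$ for all $i$. Hence
$$h(q_i)-\mathrm{out}(q_i)+2\le h(a_i)+W_{i-1}-W_i+10=h(a_i)+100\,\delta_i=h(b_i).$$

For each replacement, set $w(x,x')=\mathrm{in}(x')+1-h(x')<0$. The pair contains a rule agent, so it occurs in only one script, and it does not clash. We obtain
$$h(x')+w(x,x')=\mathrm{in}(x')+1,\qquad h(x)+w(x,x')\le \mathrm{out}(x)-1.\tag{3}$$
Any two agents in one cell are now enemies, since they clash or form a replacement. Main agents in different cells are enemies exactly if they clash.

**Satellites.** A mobile agent $x\notin A(r)$ is an *intruder* of the anchor $r$ if it has an enemy in $A(r)$. In that case $\{x,r\}$ is forbidden. Distinct anchors $r,r'$ *interfere* if $A(r)$ and $A(r')$ intersect or some member of one has an enemy in the other. In that case $\{r,r'\}$ is forbidden.

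Each mobile agent has $\mathcal O(1)$ mobile enemies and at most two anchors as friends. So each latch anchor interferes with $\mathcal O(1)$ anchors. Color the latch anchors greedily with $\mathcal O(1)$ colors so that interfering anchors get different colors, and give the hub a new, highest color.

A *satellite of $r$* is a new agent with weight $2$ to $r$. It is *against* an agent $x$ if it also has weight $-1$ to $x$. Process the anchors by increasing color, and give each anchor $r$:

- $|A(r)|+1$ satellites against nobody;
- $k-2$ satellites against each $x\in A(r)$;
- $(k-1)\varphi(r')$ satellites against each interfering anchor $r'$ of lower color, where $\varphi(r')$ is the total number of friends of $r'$, which is already final.

This completes $I_k(G)$. By induction on the color, each latch anchor has $\mathcal O(1)$ satellites, with constants depending on $k$. Hence the game has $\mathcal O(|V|)$ agents, all agents except the hub have bounded degree, and the construction takes polynomial time.

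**Lemma 3** ($\star$). *In every $k$-stable partition of $I_k(G)$, the set of main agents in the hub's coalition is $X_\sigma$ for a locally optimal cut $\sigma$.*

**Theorem 4.** LOCAL-POPULARITY *and* LOCAL-STABILITY *are PLS-complete, even if all agents but one have degree bounded by an absolute constant.*

*Proof.* Membership is part of Proposition 1. By (2) and Lemma 3, a solution of either problem on $I_2(G)$ yields a locally optimal cut of $G$. Hardness follows from (F1). □

**Theorem 5.** *For fixed rationals $T_{\rm in},T_{\rm out}\in[0,1]$, the problem* VOTE$(T_{\rm in},T_{\rm out})$ *is PLS-complete if $[T_{\rm in},1-T_{\rm out}]$ contains a unit fraction, and is solvable in polynomial time otherwise. In particular, the vote-out problem* VOTE$(0,T_{\rm out})$ *is PLS-complete for every $T_{\rm out}<1$.*

*Proof.* If $T_{\rm in}\le\frac1k\le1-T_{\rm out}$, then every $(T_{\rm in},T_{\rm out})$-stable partition is $k$-stable. Hardness follows from (F3) if $k=1$, and from Lemma 3 and (F1) if $k\ge2$. The rest is Proposition 1 and Theorem 2. □

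Our last result needs no complexity assumption, and holds however the heuristics choose among the available switches.

**Theorem 6** ($\star$). *For infinitely many $n$, there is an $n$-agent game with an initial partition from which every run of LocPop and every run of LocStab takes $2^{\Omega(n)}$ steps. The weights have $\mathcal O(n)$ bits, and all agents but one have bounded degree. Every switch $i\to C$ in these runs has $\Lambda_{-i}=0$.*

## 5 Conclusion

With weighted similarities, local popularity keeps its existence guarantee but loses its efficiency, and the difficulty lies entirely in switches that win by a single vote. For separate votes, unit fractions determine the complexity. The reason is that a maximum matching leads to partitions in which every contested vote sets one friend against a whole number of enemies.

Our games contain one agent of large degree, and their weights are not derived from distances. We leave open whether the hardness persists when all degrees are bounded, or when the weights come from points in a Euclidean space.

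## Appendix A Omitted proofs

Throughout, the game is $I_k(G)$ and the thresholds are $(\frac1k,1-\frac1k)$.

### A.1 Structural lemmas on anchors

An agent $x\in A(r)$ *occupies* $r$ if $x\in\pi(r)$. A mobile agent that occupies no anchor is *idle*. For $x\in A(r)$, the *rivals of $x$ at $r$* are its enemies among the occupants of $r$. A partition is *tidy* if:

- **(T1)** every satellite is in the coalition of its anchor;
- **(T2)** no coalition contains a forbidden pair;
- **(T3)** no idle agent has an enemy in its coalition.

In a tidy partition, an idle agent has utility $0$ and may leave.

**Lemma 7.** *Every $k$-stable partition is tidy.*

*Proof.* Suppose that a satellite is apart from its anchor. It has no friend in its coalition, so it may leave and has utility at most $0$. With its anchor it would have one friend, at most one enemy, and utility at least $1$. This is an approved deviation, so (T1) holds. An idle agent has no friend in its coalition either. If it had an enemy there, its switch to $\emptyset$ would be approved, so (T3) holds.

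For (T2), we consider the three kinds of forbidden pairs.

Suppose that interfering anchors share a coalition, and let $r'$ be the one of lower color. By (T1), $r'$ has at least $(k-1)\varphi(r')$ enemies there, so it may leave. Its utility is negative, so $r'\to\emptyset$ is approved, a contradiction.

Suppose that $\pi(r)$ contains an intruder $x$ of $r$. Every anchor that is a friend of $x$ interferes with $r$ and thus lies outside $\pi(r)$. So $x$ is idle, contradicting (T3).

Finally, suppose that clashing agents $x,x'$ share a coalition. By (T3), $x$ occupies an anchor. This is its only friend there, because two anchors with a common friend interfere. Its enemies there include $x'$ and $k-2$ satellites, and its utility is negative. So $x\to\emptyset$ is approved, a contradiction. □

**Lemma 8.** *Let $\pi$ be tidy, let $x\in A(r)$, and let $R$ be the set of rivals of $x$ at $r$. Then $r$ is the only friend of $x$ in $\pi(r)$. The enemies of $x$ in $\pi(r)$ are the members of $R$ and the $k-2$ satellites of $r$ against $x$. Consequently,*
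$$u_x(\pi(r))=\rho(x,r)+\sum_{x'\in R}w(x,x').$$
*If $x\notin\pi(r)$, it may enter exactly if $|R|\le1$. If $x\in\pi(r)$, it may leave exactly if $|R|\ge1$.*

*Proof.* Any other anchor that is a friend or an enemy of $x$ interferes with $r$. By (T1) and (T2), neither that anchor nor its satellites lie in $\pi(r)$. A mobile enemy of $x$ outside $A(r)$ is an intruder of $r$, so it does not lie in $\pi(r)$ either. Thus $x$ has one friend and $k-2+|R|$ enemies in $\pi(r)$, and the satellites cancel the term $k-2$ in $w(x,r)$. □

From now on, we use Lemma 8 without mention to evaluate switches.

### A.2 Structural lemmas on latches and scripts

**Lemma 9.** *In a $k$-stable partition, every latch on $(p,q)$ satisfies the following.*

*(a) One relay occupies $s_p$, and the other occupies $s_q$.*

*(b) Agent $p$ has exactly one rival at $s_p$, and its utility there is $1$ with $y$ and $W+5$ with $z$. Agent $q$ has exactly one rival at $s_q$, and its utility there is $W+1$ with $y$ and $1$ with $z$. Neither $p$ nor $q$ is idle.*

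*(c) If $p$ occupies the hub and $q$ does not, then $z$ occupies $s_q$.*

*(d) If $q$ occupies the hub and $p$ does not, then $y$ occupies $s_q$.*

*Proof.* (a) An idle relay could join one of $s_p,s_q$ that the other relay does not occupy. It would have at most one rival and utility at least $1$, so no relay is idle. If both relays occupy the same anchor, then $z$ has a rival and utility at most $2$. At the other anchor it would have at most one rival and utility at least $3$. This deviation is approved, a contradiction.

(b) The rivals and utilities follow from (a) and Definition 5. All four utilities are positive, so an idle $p$ or $q$ would have an approved deviation.

(c) By (b), $q$ occupies $s_q$. If $y$ does too, then $y$ has the single rival $q$ and utility $W+3$. At $s_p$ it would have the single rival $z$ and utility $W+4$, a contradiction.

(d) By (b), $p$ occupies $s_p$. If $y$ does too, then $y$ has the single rival $p$ and utility $1$. At $s_q$ it would have the single rival $z$ and utility $2$, a contradiction. □

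For a set $X$ of main agents, let $X[v]$ consist of its members in the cells of the edges at $v$. A rule is *active* in $X$ if $X$ contains one of its rule agents.

**Lemma 10.** *Let $X$ be clash-free, and let $t=(v,\beta)$ be a rule. Suppose that $t$ is active in $X$, or that $X=X_\sigma$ for a cut $\sigma$ extending $\beta$.*

*(a) $X[v]$ is contained in a frame of $t$. If it meets all cells at $v$, it is a frame of $t$.*

*(b) No member of the cast of $t$ has an enemy in $X\setminus X[v]$.*

*Proof.* First observe that two members of the cast clash exactly if they share no frame. This is (C2) if one of them is a rule agent. Among the state agents, the $a_i$ agree with each other and share $F_0$, and the $b_i$ agree with each other and share $F_{6d}$. Any $a_i$ and $b_j$ disagree on $v$ and share no frame.

(a) If $X=X_\sigma$, then $X[v]=F_0$. Otherwise, (C3) and (C4) show that $X[v]$ is contained in the cast. Each member of the cast occurs in an interval of frames, and the intervals for members of $X[v]$ intersect pairwise. Hence they have a common point.

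An even frame has one agent per cell. An odd frame $F_j=F_{j-1}\cup F_{j+1}$ has a second agent in exactly one cell. So a subset of a frame that meets all $d$ cells is itself a frame.

(b) Let $x\in X\setminus X[v]$. Its cell contains no member of the cast, so we only need to exclude clashes.

If $x=(e,\alpha)$ is a state agent, then $v\notin e$. Moreover, $\alpha$ agrees with $\beta$, by (C3) or because $X=X_\sigma$. Hence $x$ clashes with no rule agent of $t$. It clashes with no $a_i$ or $b_i$ either, since these agree with $\beta$ outside $v$.

If $x$ is a rule agent of $(v',\beta')$, then $t$ is active, and $\operatorname{dist}_G(v,v')\ge3$ by (C4). Hence $x$ clashes with no rule agent of $t$. No edge $vv_i$ meets the domain of $\beta'$, so $x$ clashes with no $a_i$ or $b_i$. □

### A.3 Proof of Lemma 3

Let $\pi$ be $k$-stable and $X$ the set of occupants of the hub. By Lemma 7, $\pi$ is tidy and $X$ is clash-free.

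A main agent $x\notin X$ is idle if it is unlatched. Otherwise, by Lemma 9, it occupies its latch anchor with exactly one rival. In both cases it may leave, and its utility is at most $\max\{\mathrm{in}(x),\mathrm{out}(x)\}<h(x)$. Stability therefore implies:
$$\text{every main agent outside }X\text{ has an enemy in }X.\tag{4}$$

**Claim 11.** *If $X$ and a rule $t=(v,\beta)$ satisfy the hypothesis of Lemma 10, then $X[v]$ is not a frame $F_j$ of $t$ with $j<6d$.*

*Proof of claim.* Suppose that it is. We show that step $j+1$ of the script gives an approved deviation. Let this step belong to the replacement of $x$ by $x'$.

**Case 1: $j$ is even, so the step adds $x'$.** Since $F_{j+1}$ is clash-free, Lemma 10(b) shows that $x$ is the only rival of $x'$ at the hub. Thus $x'$ may enter, and by (3) it obtains $\mathrm{in}(x')+1$. As noted above, it may leave its current coalition. Its current utility is at most $\mathrm{in}(x')$:

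- If $x'$ is unlatched, its utility is $0$.
- If $x'=p_i$ with $i>1$, its utility is at most $W_{i-1}+5$ by Lemma 9(b).
- If $x'=q_i$ with $i<d$, then $p_{i+1}\in F_j$, so its utility is $1$ by Lemma 9(c).

**Case 2: $j$ is odd, so the step removes $x$.** Now $x'$ is the only rival of $x$ at the hub. Thus $x$ may leave, and by (3) its utility is at most $\mathrm{out}(x)-1$. It may enter a coalition where it obtains at least $\mathrm{out}(x)$:

- If $x$ is unlatched, it obtains $0$ by switching to $\emptyset$.
- If $x=p_i$ with $i>1$, it obtains at least $1$ at its latch anchor by Lemma 9(b).
- If $x=q_i$ with $i<d$, the step is in the third round, so $p_{i+1}\notin X$. By Lemma 9(d), it obtains $W_i+1$ at its latch anchor.

Both cases contradict stability. ◁

Suppose that a rule $t=(v,\beta)$ is active in $X$. By Lemma 10(a), $X[v]$ lies in a frame $F$. If $X[v]$ missed a cell at $v$, then a member of $F$ in that cell would have no enemy in $X$, because $F$ is clash-free and by Lemma 10(b). This contradicts (4). So $X[v]$ is a frame. It contains a rule agent and hence is not $F_{6d}$, contradicting Claim 11.

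Thus $X$ consists of state agents. They agree with each other by (C1), so $X\subseteq X_\sigma$ for some cut $\sigma$. No two members of $X_\sigma$ are enemies, so (4) gives $X=X_\sigma$. If flipping some vertex $v$ improved $\sigma$, then $\sigma$ would extend the assignment of a rule $(v,\beta)$ with $X[v]=F_0$. This again contradicts Claim 11. Hence $\sigma$ is locally optimal. □

### A.4 Proof of Theorem 6

Let $k=2$. Call a set of main agents *full* if it is clash-free and meets every cell. A full set has at most two members in each cell: two such members include a rule agent, so Lemma 10(a) applies. Call a partition *regular* if it is tidy, the occupants of the hub form a full set, and every latch anchor has one or two occupants.

**Claim 12.** *A switch that locally dominates a regular partition is a Nash deviation of a mobile agent $x$ with $\Lambda_{-x}=0$, and it leads to a regular partition.*

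*Proof of claim.* By (1), the switching agent's balance cannot decrease.

As $k=2$, a satellite's only possible enemy is an anchor that interferes with its own. So a satellite has balance $1$ in its coalition and at most $0$ elsewhere. An anchor $r$ has no enemy in its coalition. Its balance there is at least $|A(r)|+1$, and elsewhere it is at most $|A(r)|$. Hence the switching agent $x$ is mobile.

The members of a cell are pairwise enemies, and so are the three mobile friends of a latch anchor. By regularity, $x$ has at most one rival at an anchor it occupies, and at least one rival at any other anchor that is its friend. So its balance is at least $0$ in its own coalition and at most $0$ in every other. Both balances must therefore be $0$. Thus $\Lambda_{-x}=0$, and the switch is a Nash deviation.

Balance $0$ in the old coalition means that $x$ was idle or leaves a rival behind. At the hub this rival is in the cell of $x$, since the occupants are clash-free. So every cell and every latch anchor keeps an occupant.

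Balance $0$ in the new coalition means that $x$ either has no friend and no enemy there, or joins an anchor at which it has exactly one rival. So no latch anchor gets three occupants. Also (T3) is preserved, because any enemy that $x$ joins is an occupant, by Lemma 8. Condition (T1) is unaffected. Finally, by the choice of $B$, a Nash deviation from a tidy partition cannot put a forbidden pair together, so (T2) is preserved. ◁

We associate a cut with every full set $X$. The vertices of distinct active rules are at distance at least three, so these rules use disjoint sets of cells. For each active rule $(v,\beta)$ in turn, replace $X[v]$ by the rule's first frame $F_0$. By Lemma 10(b), the set remains full. In the end it consists of state agents, so it equals $X_\sigma$ for a unique cut, which we denote by $\sigma(X)$.

**Claim 13.** *A switch that locally dominates a regular partition either preserves the cut associated with the hub's occupants or changes it by one improving flip.*

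*Proof of claim.* Suppose that the set of occupants changes. By Claim 12, the sets before and after the switch are full. Call them $Y$ and $Y'=Y\cup\{x\}$, in either order of time.

The cell of $x$ has two members in $Y'$, so one of them is a rule agent, say of $t=(v,\beta)$. By Lemma 10(a), $Y'[v]$ is an odd frame $F_j$ of $t$, and hence $Y[v]$ is $F_{j-1}$ or $F_{j+1}$. The two sets coincide in all other cells. If $Y[v]\neq F_{6d}$, then $\sigma(Y)=\sigma(Y')$.

If $Y[v]=F_{6d}$, then $x=q_d$, and $\sigma(Y)$ arises from $\sigma(Y')$ by flipping $v$. This flip is improving because $\sigma(Y')$ extends $\beta$. It remains to exclude a switch from $Y$ to $Y'$. The unlatched agent $q_d$ would be idle before such a switch, with utility $0$. By (3), its utility afterwards would be at most $\mathrm{out}(q_d)-1=-1$. This is not a Nash deviation, contrary to Claim 12. ◁

Now take the graph $G$ and the initial cut $\sigma_0$ from (F2), and consider $I_2(G)$. Give each anchor its own coalition, containing its satellites. Add $X_{\sigma_0}$ to the hub's coalition. In every latch, let $p$ and $z$ occupy $s_p$, and let $q$ and $y$ occupy $s_q$. Leave all other agents alone. This partition is regular.

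Consider any run of LocPop or LocStab from it. Every step is locally dominating. By Claims 12 and 13, the other agents' votes sum to zero in every step, and the associated cut changes only by improving flips, at most one per step. By Proposition 1 and (2), the run ends in a $2$-stable partition, whose cut is locally optimal by Lemma 3. Hence the run has $\Omega(3^\ell)$ steps by (F2). The game has $n=\mathcal O(\ell)$ agents and weights of $\mathcal O(n)$ bits, and only the hub has unbounded degree. □
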